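# The Price of Synchronization in Vehicle Routing: Tight Bounds for Type-Dependent Metric Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When customers need several vehicles at once, routes that are feasible for each vehicle type can jointly form a subtour in which the vehicles wait for one another forever. This paper determines the worst-case cost of avoiding such deadlocks. We consider $k\ge2$ vehicle types, each with an unlimited fleet, a hiring cost, and its own symmetric metric travel costs. There are no time windows. Let $\alpha=(k-1)/(2k-1)$. We show that routes with at most $Q$ customers each can be made deadlock-free in polynomial time while multiplying the hiring and travel cost by at most $6Q^\alpha$, and that a factor of $Q^\alpha/4000$ can be necessary. For two types, the price of synchronization is therefore of order $Q^{1/3}$. We also prove that $\Theta(Q^\alpha)$ is the best polynomial-time approximation ratio for capacity $Q$, assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Finally, for two types with symmetric metric travel times, $N$ routes of duration at most $T$ with $n$ synchronized customers can be replaced by $O(N+N^{2/3}n^{1/3})$ routes that finish by time $2T$, waiting included. This order is also tight.

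**Keywords:** synchronized visits • subtour elimination • worst-case analysis • approximation algorithms

## 1. Introduction

In the vehicle routing problem with synchronized visits (VRPS), some customers can be served only when vehicles of several types are present together. Examples include home care visits by two nurses and surgeries that need both a surgeon and a room. Hashemi Doulabi, Pesant, and Rousseau (2020) formulated a stochastic VRPS whose first-stage model separates into one routing problem per vehicle type. They observed that a solution of this model can contain a subtour made of arcs of different types, so that it cannot be scheduled, and they strengthened the model to exclude such solutions. We ask how much this exclusion can raise the optimal cost.

Most research on VRPS concerns formulations and solution methods. Bredström and Rönnqvist (2008) modeled synchronization and precedence constraints, van Montfort, Leitner, and Paradiso (2026) developed an exact algorithm for general temporal dependencies, and Drexl (2012) surveyed the area.

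A second line of work studies approximation algorithms for tasks that need two servers. The closest model to ours is the minimum scan cover problem of Fekete, Kleist, and Krupke (2020). There, each task belongs to a fixed pair of servers, each server has metric transition times, and the makespan is minimized. They ruled out a constant ratio unless $\mathrm P=\mathrm{NP}$ and gave a ratio linear in the arboricity of the task graph. Their model has no fleet sizing or assignment decisions.

A baseline for our question follows from the theorem of Erdős and Szekeres (1935). Fix any order of the customers. A route with $Q$ customers splits into $O(\sqrt Q)$ subsequences that are monotone in this order, and under symmetric metric costs none of them costs more than the route. Deadlocks can thus be removed at a factor of $O(\sqrt Q)$. We know of no better upper bound and of no polynomial lower bound in the literature.

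For $k$ types with type-dependent symmetric metrics, unlimited fleets, and no time windows, our contributions are the following, where $\alpha=(k-1)/(2k-1)$.

- We remove all deadlocks at a factor of $6Q^\alpha$ in hiring and travel cost, and we show that this is tight up to an absolute constant.
- We prove that the resulting approximation ratio is optimal up to an absolute constant, assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. This holds although the algorithm first routes each type in isolation.
- For two types, we show that the cube root also governs the fleet size when service and waiting times are counted and the horizon may be doubled.

Section 2 defines the problem. Sections 3 and 4 give the upper and lower bounds, Section 5 treats hardness, and Section 6 introduces the horizon. Section 7 concludes. The longer proofs are in the appendix.

## 2. Problem Definition and Applications

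There is a depot $0$, a set of customers, and $k\ge2$ vehicle types. Each customer requires one vehicle of every type in a given nonempty set. Type $r$ has a hiring cost per vehicle and symmetric travel costs that satisfy the triangle inequality. It may also have a capacity and nonnegative customer demands. Any number of vehicles can be hired.

A *plan* gives, for each type, routes from and to the depot that respect the capacity and visit each customer requiring that type exactly once. Its cost is the total hiring and travel cost. We absorb the hiring cost by adding half of it to every distance from the depot, which preserves the triangle inequality.

The *precedence graph* of a plan has an arc $(i,j)$ whenever some route visits customer $j$ immediately after customer $i$. The plan is *deadlock-free* if this graph is acyclic. With positive service times and no time limits, these are exactly the plans that can be scheduled. The *price of synchronization* of an instance is the cost of a cheapest deadlock-free plan divided by the cost of a cheapest plan.

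Plans correspond to the routing decisions of model (S1) in Hashemi Doulabi, Pesant, and Rousseau (2020), and directed cycles correspond to the subtours in their figure 5. We impose acyclicity directly. Their inequality (20), as printed, also excludes some acyclic plans, such as the two routes $A\to B\to C$ and $A\to C$.

Type-dependent costs arise when staff use different modes of transport, or when the costs represent changeovers of different resources, such as rooms and surgeons. This dependence matters. For two uncapacitated types with one common metric, the price is at most $3/2$: the type with the longer optimal tour can first serve the shared customers in the order of the shorter tour.

Throughout, $\alpha=(k-1)/(2k-1)$ and $[Q]=\{1,\dots,Q\}$.

## 3. Deadlock Elimination Algorithm

We replace each route by several copies that circle it at the same speed with different offsets. The offsets are chosen so that, wherever a customer lies on its routes, copies of all required types pass it in the same step. Similar constructions are used for quorum systems (Maekawa 1985) and for neighbor discovery in sensor networks (Dutta and Culler 2008).

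**Lemma 1.** *Let $m$ be a power of two. There are sets $D_1,\dots,D_k\subseteq\mathbb Z_m$, each of size at most $2m^{1-1/k}$, such that for all $x_1,\dots,x_k\in\mathbb Z_m$ some $t\in\mathbb Z_m$ satisfies $t-x_r\in D_r$ for every $r$. The sets and $t$ can be computed in time polynomial in $m$ and $k$.*

For example, if $k=2$ and $m=b^2$, one can take the multiples of $b$ and the numbers $0,\dots,b-1$.

**Theorem 1.** *Given a plan with at most $Q$ customers per route, one can compute a deadlock-free plan in polynomial time. Each original route of cost $L$ is replaced by at most $2Q^\alpha$ routes that partition its customers and cost at most $6Q^\alpha L$ in total.*

**Proof.** We may assume that $Q$ is at most the number of customers. Let $m$ be the largest power of two not exceeding $Q^{k/(2k-1)}$. Then
$$m^{1-1/k}\le Q^\alpha,\qquad Q/m\le 2Q^\alpha. \tag{1}$$

View a route of cost $L$ as a circle of length $L$, cut into $m$ equal arcs numbered consecutively by $\mathbb Z_m$. Let $x_r(i)$ be the number of an arc containing customer $i$ on its type $r$ route, and put $x_r(i)=0$ if $i$ does not require type $r$. By Lemma 1, choose $t(i)\in\{0,\dots,m-1\}$ with $t(i)-x_r(i)\in D_r$ for all $r$. Sort all customers by $t(i)$, breaking ties once and for all.

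For each original type $r$ route and each $\delta\in D_r$, create a route that visits, in the sorted order, those of its customers for which $t(i)-x_r(i)\equiv\delta\pmod m$. Drop empty routes. All new routes follow one order, so the plan is deadlock-free. Each is a subset of an original route, so capacities are respected.

If $j$ follows $i$ on a new route, then $x_r(j)-x_r(i)\equiv t(j)-t(i)$. The cost of traveling from $i$ to $j$ is therefore at most $(t(j)-t(i)+1)L/m$. Each of the two depot arcs costs at most $L/2$. Hence a new route with $q$ customers costs at most $2L+qL/m$. Summing over $\delta$ and using (1) gives $(2|D_r|+Q/m)L\le6Q^\alpha L$. □

The capacitated routing problem of a single type has a $3.5$-approximation for symmetric metrics and unlimited fleets (Altinkemer and Gavish 1987). We apply it to each type and then apply Theorem 1.

**Corollary 1.** *If no feasible route has more than $Q$ customers, a cheapest deadlock-free plan can be approximated within a factor of $21Q^\alpha$ in polynomial time.*

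## 4. Lower Bound on the Price of Synchronization

One family of random instances gives both the lower bound and the hardness result. Set
$$C=Q^\alpha/1000,\qquad \theta=C^2/Q.$$
In Section 4.1 and in Lemma 3 we assume that $C\ge1$.

### 4.1. Random Instances

A *leg* is a path that starts at the depot and has sites $1,\dots,Q$, with site $j$ at distance $Q+j$ from the depot. For $S\subseteq[Q]$ and an order $\pi$ of the sites, let $\kappa(S,\pi)$ be the minimum total length of routes that partition $S$ and each visit their sites in the order $\pi$. Put $\kappa(\emptyset,\pi)=0$. We measure how convenient an order is by
$$\Phi(\pi)=\sum_{S\subseteq[Q]}\theta^{-|S|}e^{-\kappa(S,\pi)/C}. \tag{2}$$

**Lemma 2.** *The average of $\Phi$ over all orders of $[Q]$ is at most $22^Q$.*

A *template* consists of a finite set $V$ of colors and a nonempty list $\mathcal E$ of $Q$-tuples of colors in which every color occurs. Given atomless distributions $(\nu_v)_{v\in V}$ on the real line, draw a uniform tuple $(v_1,\dots,v_Q)$ from $\mathcal E$. Then draw independent numbers from $\nu_{v_1},\dots,\nu_{v_Q}$, and let $\pi$ be their order. The *value* of the template is the supremum of $\mathbb E\,\Phi(\pi)$ over all such families of distributions.

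A template and an integer $M\ge1$ define a random instance as follows.

1. Each type has its own tree, with $M$ legs for every tuple of $\mathcal E$, joined only at the depot. On a leg of $(v_1,\dots,v_Q)$, site $j$ has color $v_j$.
2. If each tree has $n_v$ sites of color $v$, there are $n_v$ customers of color $v$. All $n=M|\mathcal E|Q$ customers require all $k$ types.
3. Independently for each type, the customers are placed on the sites by a uniformly random color-preserving bijection. Travel costs are tree distances, and hiring is free.

Every plan costs at least $4Q$ per leg, and one route per leg attains this. A cheapest plan therefore costs $4kn$.

### 4.2. Analysis of Deadlock-Free Plans

**Lemma 3.** *Suppose that the template has value at most $23^Q$ and that $M\ge(|V|-1)Q^2(1+Q)^Q$. With probability at least $1-4^{-kn}$, every deadlock-free plan costs more than $Ckn$, even without capacities.*

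A union bound over all orders of the customers is too wasteful here, because many orders describe the same plan. The proof instead arranges the precedence graph in levels and gives each customer a parent in the previous level, as in the normal form of Cartier and Foata (1969).

**Theorem 2.** *For all $k\ge2$ and $Q,M\ge1$, there is an instance with $MQ$ customers whose price of synchronization is at least $Q^\alpha/4000$. A cheapest plan has $M$ routes of each type, each with $Q$ customers and length $4Q$. The costs are type-dependent tree metrics, and line metrics if $M=1$. The bound holds both without capacities and with unit demands and capacity $Q$.*

**Proof.** Take one color and one tuple. If $C<1$, the bound is trivial. Otherwise, the order $\pi$ in the definition of the value is uniform, so the value is at most $22^Q$ by Lemma 2. Lemma 3 gives an instance with price greater than $C/4$. □

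## 5. Hardness of Approximation

Theorem 2 limits only those algorithms that are analyzed against the cost of separate routing. The next result applies to all polynomial-time algorithms.

**Theorem 3.** *Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $k\ge2$ and $Q$. No polynomial-time algorithm approximates a cheapest deadlock-free plan within a factor of $Q^\alpha/8000$, even with unit demands, capacity $Q$, and type-dependent tree metrics.*

The conjecture is due to Khot (2002). A proof was recently announced (OpenAI 2026), but we keep it as an explicit hypothesis. Our reduction uses the hardness of ordering problems (Guruswami et al. 2011) to supply the template. Replacing variables by randomly connected copies goes back to Trevisan (2001). The difficulty here is that each copy may lie on only $k$ routes, possibly just two, and Lemma 3 is what handles this.

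## 6. Scheduling Within a Time Horizon

Theorem 1 does not control waiting. We now do so for $k=2$, the case of both healthcare applications in Hashemi Doulabi, Pesant, and Rousseau (2020).

Each type has symmetric metric travel times and nonnegative service times. A service starts when all required vehicles are present, and each vehicle leaves when its own service ends. We are given a plan with $N$ routes, each with total travel and service time at most $T>0$. A customer is *synchronized* if it requires both types.

**Lemma 4.** *Let $X$ be a set of at least $12^3N$ synchronized customers. At least one third of them can be served by a deadlock-free set of $O(N^{2/3}|X|^{1/3})$ routes that finish by time $2T$. Each of these routes takes its customers from one original route of its type.*

**Theorem 4.** *In this setting, if $n$ customers are synchronized, there is a deadlock-free plan with $O(N+N^{2/3}n^{1/3})$ routes that finishes by time $2T$. In the worst case, this order cannot be improved, even if $2T$ is replaced by $\lambda T$ for any fixed $\lambda\ge2$.*

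The result also covers stochastic times when the given times are upper bounds in every scenario. Start each service as early as possible. By induction along the precedence graph, no service starts later than in the deterministic schedule, so the same plan finishes by $2T$ in every scenario.

## 7. Conclusion

We determined the worst-case cost of excluding subtours that mix vehicle types, for type-dependent symmetric metrics without time windows. It is of order $Q^{(k-1)/(2k-1)}$, and under the assumptions of Theorem 3 this is also the best approximation ratio. For two types, the cube root persists when the routes must finish within twice the original horizon. These are asymptotic statements, and we did not optimize the constants.

Future work could determine the exponent under a horizon for three or more types. Time windows and random durations without a common upper bound also remain open.

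## Appendix. Proofs

### A.1. Proof of Lemma 1

Let $m=2^h$. Split the $h$ binary digits, from least to most significant, into $k$ consecutive groups of at least $\lfloor h/k\rfloor$ digits each. Let $D_r$ consist of the residues whose digits in group $r$ are zero. Then $|D_r|\le2^{h-\lfloor h/k\rfloor}\le2m^{1-1/k}$.

Group $r$ of $t-x_r$ depends only on groups $1,\dots,r$ of $t$. Once the lower groups of $t$ are fixed, exactly one choice of its group $r$ makes group $r$ of $t-x_r$ zero. Choose the groups of $t$ in turn. □

### A.2. Proof of Lemma 2

Fix $S$ with $|S|=s\ge1$. Consider an order of $S$ together with $u$ routes that partition $S$ and follow this order. This pair is determined by three items:

- the set of the $u$ first sites of the routes;
- a sequence of length $s$ that says which route supplies the next site of the order;
- the $s-u$ nonzero integer jumps between consecutive sites of a route.

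The routes cost at least $2Qu$ plus the sum of the absolute values of the jumps. We have
$$\sum_{z\in\mathbb Z\setminus\{0\}}e^{-|z|/C}=\frac{2}{e^{1/C}-1}\le2C. \tag{3}$$
Also, $u/C\le e^{u/C}$ gives $u^se^{-2Qu/C}\le C^s$. There are at most $2^Q$ sets of first sites. Therefore, the sum of $e^{-\kappa(S,\pi)/C}$ over the $s!$ orders of $S$ is at most $2^QC^s(2C)^s\le4^QC^{2s}$.

Since $s!\ge Q^se^{-Q}$, the average is at most $(4e)^Q\theta^s$. This also holds for $S=\emptyset$. Summing over $S$ in (2) gives $(8e)^Q\le22^Q$. □

### A.3. Proof of Lemma 3

We define a nonnegative random variable $Y$, bound its expectation, and show that a cheap deadlock-free plan makes it large.

**Definition of $Y$.** Let $B=\lfloor3n/|V|\rfloor$. A *staging* is a map $\beta$ from the customers to $[B]$. Let $n_{vb}$ count the customers of color $v$ in stage $b$, and let $v(i)$ be the color of customer $i$. Put
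$$p_v(b)=n_{vb}/n_v,\qquad P(\beta)=\prod_i p_{v(i)}(\beta(i)).$$
For a fixed array $(n_{vb})$, the numbers $P(\beta)$ are probabilities of distinct outcomes of one experiment, so they sum to at most one. An array has at most $3n$ nonnegative integer entries with sum $n$, so there are at most $2^{4n}$ arrays. Thus
$$\sum_\beta P(\beta)\le16^n. \tag{4}$$

Call a stage *small* if it has at most $2|V|-2$ customers. Consider a leg with colors $v_1,\dots,v_Q$ whose sites hold customers of stages $b_1,\dots,b_Q$, and put $b_0=0$.

For $S\subseteq[Q]$, let $F_S=1$ if two sites of $S$ have the same small stage. Otherwise, let $F_S$ be the average of $e^{-\kappa(S,\pi)/C}$ over the orders of $S$ along which the stage is nondecreasing.

A *parent map* is a map $z:[Q]\setminus S\to\{0\}\cup[Q]$ without cycles or fixed points. It is *admissible* if $b_j-b_{z(j)}\in\{0,1\}$ for all $j\notin S$. The weight of the leg is
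$$Z=\sum_{S\subseteq[Q]}\theta^{-|S|}F_S\sum_{z\text{ admissible}}\ \prod_{j\notin S}\frac{e^{-|j-z(j)|/C}}{C\,p_{v_j}(b_j)}. \tag{5}$$
Finally, let $Y=\sum_\beta P(\beta)\prod Z$, where the product is over the $kn/Q$ legs of all types.

**The expectation of $Y$.** Fix $\beta$, and hence the distributions $p_v$ and the set of small stages. First suppose that the stages of all sites are drawn independently, using $p_v$ for sites of color $v$.

Fix $S$, a parent map $z$, and $(b_j)_{j\in S}$. Taking the expectation over the other $b_j$ cancels the factors $p_{v_j}(b_j)$ in (5) and leaves at most the number of admissible choices of these $b_j$. This number is at most $2^{Q-|S|}$, because following parents always leads to $S\cup\{0\}$. Summing over $z$ with (3), we obtain
$$\mathbb E Z\le4^Q\sum_S\theta^{-|S|}\,\mathbb E F_S. \tag{6}$$

Let $\nu_v$ be the law of $b+U$, where $b\sim p_v$ and $U$ is independent and uniform on $(0,1)$. Independent draws from these laws order the sites by stage and break ties uniformly. Call this order $\pi$.

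Since $n_v\ge M$, two given sites have the same small stage with probability at most $(2|V|-2)/M$. The assumption on $M$ therefore gives
$$\mathbb E F_S\le\mathbb E\,e^{-\kappa(S,\pi)/C}+(1+Q)^{-Q}.$$
Moreover, $\sum_S\theta^{-|S|}=(1+1/\theta)^Q\le(1+Q)^Q$. By (6) and the bound on the value, the mean of $\mathbb EZ$ over all legs is at most $4^Q(23^Q+1)\le96^Q$. Independence and the arithmetic–geometric mean inequality give $\mathbb E\prod Z\le96^{kn}$.

In the actual instance, consider the sites of one color $v$ in one tree. Each assignment of stages with the correct counts has probability
$$\frac{\prod_b n_{vb}!}{n_v!}\le e^{n_v}\prod_b p_v(b)^{n_{vb}},$$
and all other assignments have probability zero. Passing from independent draws to the actual instance thus multiplies expectations of nonnegative functions by at most $e^{kn}$. With (4) and $k\ge2$,
$$\mathbb EY\le16^n(96e)^{kn}\le(384e)^{kn}. \tag{7}$$

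**A cheap plan makes $Y$ large.** Suppose that a deadlock-free plan costs at most $Ckn$. Split its routes wherever they change legs. This preserves the cost and acyclicity. The *level* of a customer is the largest number of customers on a directed path of the precedence graph that ends at it.

Group consecutive levels into stages as follows. A level with at least $|V|$ customers forms a stage by itself. Within each maximal run of other levels, add levels in order, and close a stage when it reaches $|V|$ customers or the run ends. The stages formed within runs are small, so every stage that is not small is a single level.

At most $n/|V|$ stages have $|V|$ or more customers. Every other stage is the last one or immediately precedes such a stage. There are thus at most $2n/|V|+1\le3n/|V|$ stages. Numbering them in order gives a staging $\beta$.

We now mark one site for each customer. A customer above level one has, on one of its routes, an immediate predecessor whose level is one lower. Mark the customer's site on that route, and let its parent be the predecessor's site. A customer at level one is first on all its routes. Mark its type 1 site and give it parent $0$.

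Consider a leg, let $L$ be the cost of its routes, and let $S$ be its set of unmarked sites. The parent map is admissible. It uses distinct arcs of the routes, so $\sum_{j\notin S}|j-z(j)|\le L$.

We claim that $F_S\ge e^{-L/C}$. This is clear if $F_S=1$. Otherwise, two sites of $S$ on the same route have different stages, because they have different levels and do not share a small stage. Stages then increase strictly along each route restricted to $S$. Every order in the definition of $F_S$ is compatible with these restricted routes, so $\kappa(S,\pi)\le L$, proving the claim.

Keep only this term of (5) on each leg. There are $n$ marked sites, one per customer, and $(k-1)n$ unmarked sites. The denominators $p_{v_j}(b_j)$ multiply to $P(\beta)$. Hence
$$Y\ge\theta^{-(k-1)n}C^{-n}e^{-2kn}=\left(\frac{Q^{k-1}}{C^{2k-1}}\right)^{n}e^{-2kn}\ge\left(1000^{3/2}e^{-2}\right)^{kn},$$
where we used $2k-1\ge3k/2$. Since $384e^3/1000^{3/2}<1/4$, inequality (7) and Markov's inequality complete the proof. □

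### A.4. Proof of Theorem 3

We may assume that $C\ge1$, since otherwise the stated factor is below one. We use the following theorem of Guruswami et al. (2011), in its version for payoff functions.

*Assume the Unique Games Conjecture. Fix $Q$, a nonnegative function $\Phi$ on the orders of $[Q]$, and $\varepsilon>0$. Given a list of $Q$-tuples of distinct variables, let the payoff of an ordering of the variables be the mean of $\Phi$ over the orders it induces on the tuples. It is NP-hard to distinguish between the following cases:*

*(i) some ordering has payoff at least $\max\Phi-\varepsilon$;*

*(ii) every ordering has payoff at most the average of $\Phi$ plus $\varepsilon$.*

Weights on the tuples can be replaced by repetitions, with an arbitrarily small change in $\varepsilon$.

Take $\Phi$ from (2). For nonempty $S$, we have $\kappa(S,\pi)\ge2(Q+\max S)$, and the increasing order attains equality for all $S$ at once. Every maximizer of $\Phi$ therefore has $\kappa([Q],\pi)=4Q$. Choose $0<\varepsilon\le1$ so that every other order has $\Phi(\pi)\le\max\Phi-Q\varepsilon$.

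Regard the list as a template, and generate the random instance with $M=|V|Q^2(1+Q)^Q$. Its size is polynomial, because $Q$ and $k$ are fixed.

In case (i), the good ordering induces a maximizer on all but a fraction $1/Q$ of the tuples. Sort the customers by color according to this ordering, and serve each leg optimally subject to the sorted order. The resulting plan is deadlock-free and has at most $Q$ customers per route. A leg costs $4Q$ if its order is a maximizer. Otherwise it costs at most $4Q^2$, since its sites can be served separately. The total is at most $8kn$.

In case (ii), consider any distributions $(\nu_v)$. Drawing one number per color gives a random ordering of $V$. The colors within a tuple are distinct, so the order induced on each tuple has the law used in the definition of the value. By Lemma 2, the value is at most $22^Q+1\le23^Q$. By Lemma 3, with probability at least $3/4$, every deadlock-free plan costs more than $Ckn$.

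An algorithm with ratio $Q^\alpha/8000=C/8$ returns a plan of cost at most $Ckn$ in case (i). It would therefore distinguish the two cases in randomized polynomial time. □

### A.5. Proof of Lemma 4

Let $y=(|X|/N)^{1/3}\ge12$, and let $p$ be the smallest multiple of $12$ that is at least $y$. Then $p\le2y$. Put $w=T/p^2$.

Each route has at most $p^2$ services longer than $w$. Remove from $X$ every customer with such a service for either type. At most $Np^2\le4|X|/y\le|X|/3$ customers are removed. We show how to serve half of the rest.

**Cells and vehicles.** Cut each route into $p^2$ arcs with travel time at most $w$. Subdivide these arcs into *cells* that each hold at most $p/12$ of the remaining customers, keeping empty cells. There are at most $Np^2+24|X|/p\le25Np^2$ cells.

Along each route, group consecutive cells into segments of $p$ cells for type 1 and $p+1$ cells for type 2. Pad the last segment with empty cells of length zero. Assign one vehicle to each of the at most $26Np$ segments. Each customer now belongs to a pair of vehicles.

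Label the cells of a segment by the residues modulo its size, listing first the odd-numbered cells in increasing order and then the even-numbered cells in decreasing order. Cells with cyclically adjacent labels are at most two positions apart. If two labels differ by $d\ge0$ modulo the segment size, the travel time between customers in those cells is at most $(2d+1)w$.

Give each vehicle $a$ an independent uniform offset $u_a$ modulo its segment size. In integer slot $t$, the vehicle *points to* the cell labeled $t+u_a$. By the Chinese remainder theorem, each customer $i$ has a unique *target* $t(i)\in\{0,\dots,p(p+1)-1\}$ at which both of its vehicles point to its cells.

**Batches.** Treat each pair of vehicles separately. Process its customers in order of their targets, and give customer $i$ the first slot $\tau(i)\ge t(i)$ not yet used by that pair. A pair has at most $p^2/12$ customers, so $t(i)<2p^2$ and $\tau(i)<4p^2$.

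A *batch* is a maximal interval $J$ of slots used by one pair. It has $|J|$ customers. Their targets lie in $J$, because the slot before $J$ is unused, and the targets are nondecreasing in $\tau$.

Discard, simultaneously, every batch $J$ that intersects another batch $J'$ with $|J'|\ge|J|$ and a vehicle in common. The two pairs then share exactly one vehicle. Also, $J$ lies in the interval $3J'$ obtained by extending $J'$ by $|J'|$ slots on each side.

To count the discarded customers, fix a pair $(a,b)$ and condition on $u_a$ and $u_b$, which determine its batches. Fix one such batch $J'$ and a slot $t\in3J'$. A customer of a pair $(a,b')$ with $b'\ne b$ can have target $t$ only if it lies in the cell to which $a$ points. There are at most $p/12$ such customers. For each of them, $b'$ points to its cell with probability at most $1/p$. The same holds for pairs $(a',b)$ with $a'\ne a$.

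The expected number of customers discarded because of $J'$ is therefore at most $3|J'|\cdot2/12=|J'|/2$. Summing over all batches shows that some choice of offsets retains at least half of the customers. Fix such offsets.

**The schedule.** The retained batches of each vehicle are disjoint. Hence, if $i$ and $j$ are consecutive customers of a vehicle in the order of $\tau$, then $\tau(j)\ge\tau(i)+1$ and $t(j)\ge t(i)$. Assign the provisional start times
$$\sigma(i)=2w\,(t(i)+\tau(i))\in[0,12T).$$
Serving $i$ and traveling to $j$ takes at most
$$w+\bigl(2(t(j)-t(i))+1\bigr)w\le\sigma(j)-\sigma(i).$$

Split $[0,12T)$ into 24 half-open periods of length $T/2$. Use a separate copy of each vehicle for each period, and shift every period to $[T/2,T)$. Each copy reaches its first customer in time, because that customer lies on a round trip of duration at most $T$. Its last service starts before $T$, and that service and the return trip take at most $T$ together.

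Start times increase strictly along all routes, so there is no deadlock. The number of routes is at most $24\cdot26Np=O(N^{2/3}|X|^{1/3})$. □

### A.6. Proof of Theorem 4

Serve the customers that require only one type on their original routes, skipping the synchronized customers. This uses at most $N$ vehicles.

Apply Lemma 4 repeatedly to the unserved synchronized customers, with new vehicles each time. After $j$ applications, at most $(2/3)^jn$ remain. The numbers of vehicles are thus bounded by a geometric series with sum $O(N^{2/3}n^{1/3})$. When fewer than $12^3N$ customers remain, give each its own pair of vehicles and start its service at time $T/2$.

These groups of routes share no customers or vehicles. They therefore run in parallel, without deadlock, and finish by $2T$. Capacities are respected because every new route is a subset of an original one.

For the lower bound, take the instance of Theorem 2 with $k=2$, travel times equal to costs, and zero service times. It has $N=2M$, $n=MQ$, and $T=4Q$. Every deadlock-free plan has total travel time at least $NTQ^{1/3}/4000$. If each route finishes by $\lambda T$, the plan has at least $NQ^{1/3}/(4000\lambda)$ routes. Since $Q=2n/N\ge1$, this is $\Omega(N+N^{2/3}n^{1/3})$ for fixed $\lambda$. □
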